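\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\La}{\bm{\Lambda}}
\newcommand{\PP}{\bm{\Pi}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bits}{\mathrm{bits}}
\newcommand{\tr}{\operatorname{tr}}

\title{Optimal Tucker compression in polynomial time\\ via one-bit approximate matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known algorithms that come within a factor $1+\varepsilon$ of the best Tucker approximation either enlarge the core by a power of $1/\varepsilon$ or take time exponential in the rank. This paper shows that compression needs neither. For every fixed order and every $\varepsilon>0$, we give a polynomial-time encoder and decoder that match the best quantized Tucker approximation of an arbitrary tensor within $1+\varepsilon$, both in the error and in the number of bits spent on the core. A lower bound shows that this trade-off is minimax optimal when the core dominates the storage. The code does not store a Tucker decomposition. The encoder solves a convex relaxation, and the decoder applies the solution, without ever receiving it, through a power scheme whose products are recovered from one-bit sketches. The analysis rests on a bound for the Gaussian width of a constant-degree relaxation of Kronecker products.
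\end{abstract}

\section{Introduction}

Large multiway arrays from simulation and imaging are often kept only in compressed form, and Tucker decomposition is a standard way to compress them. A Tucker compressor finds a subspace for each mode, expresses the data in the product of these subspaces, and quantizes the resulting core \cite{atc,tthresh}. Its user cares about the size of the file and the error after decompression. We ask how good these two numbers can be if the computation must take polynomial time.

Our notation is as follows. Vectors, matrices and tensors are written $\m a$, $\m A$ and $\mathcal A$. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. A contraction is a matrix with $\|\m X\|\le1$. The order $N\ge3$ is fixed. The letter $C$ denotes constants that depend only on $N$, whereas the constants in $O(\cdot)$ may also depend on the accuracy parameters.

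Let $\mathcal A\in\R^{I_1\times\dots\times I_N}$ be scaled so that $\|\mathcal A\|_F=1$. For ranks $\mu_n\le I_n$, put $M=\mu_1\cdots\mu_N$, $I=\max_nI_n$, and
\[
\OPT(\mathcal A)=\min\{\|\mathcal A-\mathcal Z\|_F^2:\ \mathcal Z\text{ has multilinear rank at most }\{\mu_1,\dots,\mu_N\}\}.
\]
In high dimension, an optimal quantizer for arbitrary vectors with $b$ bits per entry has relative squared error $4^{-b}$. An ideal Tucker compressor, which finds the best subspaces and quantizes optimally, thus spends $bM$ bits on the core and has squared error
\begin{equation}\label{eq:Eb}
E_b(\mathcal A)=\OPT(\mathcal A)+4^{-b}\bigl(1-\OPT(\mathcal A)\bigr).
\end{equation}

\begin{problem}\label{prob:1}
Given $\mathcal A$, the ranks $\mu_n$, $b\ge1$ and $\varepsilon>0$, compute a bit string from which a tensor $\widehat{\mathcal A}$ with $\|\mathcal A-\widehat{\mathcal A}\|_F^2\le(1+\varepsilon)E_b(\mathcal A)$ can be reconstructed. Apart from a term of the order of the storage for the factor matrices, its length should be at most $(1+\varepsilon)bM$.
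\end{problem}

Finding the best subspaces is NP-hard \cite{hl}. The truncated higher-order singular value decomposition (T-HOSVD) \cite{hosvd} and its sequential form (ST-HOSVD) \cite{sthosvd} have squared error at most $N\cdot\OPT(\mathcal A)$. Fahrbach and Ghadiri \cite{fg} showed that the factor $N$ is tight for both methods and for the higher-order orthogonal iteration. Randomized versions are faster but have no better guarantee \cite{msk}. Che, Wei and Yan \cite{cwy} accelerated them further by combining the power scheme with approximate matrix multiplication. Their paper, which is our starting point, ends by asking for efficient algorithms when the error tolerance is prescribed instead of the rank. The natural objective is then the storage, and this leads to Problem~\ref{prob:1}.

Two routes to the factor $1+\varepsilon$ are known. Song {\it et al.} \cite{swz} and Mahankali {\it et al.} \cite{mwz} keep the ranks and use time exponential in them. Alternatively, one may enlarge the ranks by a factor of order at least $1/\varepsilon$; see \cite{mwz}, and \cite{cc} for a tensor train bound that does not depend on the order. This multiplies the storage by a power of $1/\varepsilon$. To our knowledge, no earlier polynomial-time method is within $1+\varepsilon$ in both size and error.

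We solve Problem~\ref{prob:1} in polynomial time for every fixed $\varepsilon$. Theorem~\ref{thm:main} gives a code with
\[
\text{size}\le(1+\varepsilon)\,b\,\mu_1\cdots\mu_N+O\Bigl((b+\log I)\sum_{n=1}^NI_n\mu_n\Bigr),
\qquad
\E\|\mathcal A-\widehat{\mathcal A}\|_F^2\le(1+\varepsilon)E_b(\mathcal A).
\]
There is no assumption on the tensor, its singular values or the ranks. For $N=3$ and equal ranks $\mu$, the second term of the size is negligible once $\mu\gg\sqrt{I\log I}$. Theorem~\ref{thm:lower} shows that \eqref{eq:Eb} cannot be improved in the worst case, even with unlimited time. The method differs from earlier ones in the following ways.
\begin{enumerate}
\item[(a)] The output is not a Tucker decomposition, and the best subspaces are never found. The idea of compressing through a convex relaxation of small width is due to Hazan and Ma \cite{hm}, who applied it to dictionary learning with a polynomial loss in code length. To keep the leading constant equal to one, we use the relaxation only for the transform and quantize the coefficients separately.
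\item[(b)] In \cite{cwy}, the products in the power scheme are approximated to save arithmetic. Here they are approximated to save bits, because only the encoder knows the matrix.
\item[(c)] The key estimate, Theorem~\ref{thm:width}, gains an arbitrarily large constant over the trivial bound at constant degree. Related trade-offs are known for maxima of random tensors over vectors \cite{bgl,kx}. Our variables are matrices acting on an arbitrary tensor, and a logarithmic loss would rule out polynomial time.
\item[(d)] The result concerns complexity. The exponent of the running time depends on $N$ and $\varepsilon$, we do not propose the method for practical use, and we report no experiments.
\end{enumerate}

Section~\ref{sec:pre} defines codes and the relaxation. Sections~\ref{sec:hidden} and \ref{sec:tucker} describe the algorithms. Section~\ref{sec:theory} contains the proofs, an extension to cores with varying precision, and the lower bound. Section~\ref{sec:end} concludes the paper.

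\section{Preliminaries}\label{sec:pre}

The columns of the unfolding $\m A_{(n)}$ are the mode-$n$ fibers of $\mathcal A$, and the multilinear rank lists the ranks of the $N$ unfoldings. We write $\m a$ for the vector of entries of $\mathcal A$, ordered so that $\mathcal A\times_1\m X_1\dots\times_N\m X_N$ corresponds to $(\m X_1\otimes\dots\otimes\m X_N)\m a$. Let $\Delta_{\mu+1}(\m Y)^2=\sum_{i>\mu}\sigma_i(\m Y)^2$. The Eckart--Young theorem and the T-HOSVD bound \cite{hosvd} give
\begin{equation}\label{eq:hosvd}
\max_n\Delta_{\mu_n+1}(\m A_{(n)})^2\le\OPT(\mathcal A)\le\sum_{n=1}^N\Delta_{\mu_n+1}(\m A_{(n)})^2 .
\end{equation}

A \emph{code} consists of an encoder, which maps its input to a bit string, and a decoder, which maps the string to an approximation. Strings are padded to a common length, the \emph{size} of the code. Both algorithms know the dimensions and parameters. They share a table of independent standard normal numbers, drawn independently of the input, and expectations refer to this table. Every call of a subroutine uses fresh entries. Remark~\ref{rem:table} shows that one table can serve all inputs. The encoder can simulate the decoder, so it knows whatever the decoder knows.

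We count real arithmetic operations and treat the SVD as a polynomial-time primitive. Convex programs are solved only to a stated tolerance.

\subsection{A relaxation of Kronecker products}

Fix integers $R_1,\dots,R_N$ and put $D=R_1\cdots R_N$. Regard the entries of matrices $\m X_n$ of size $R_n\times R_n$ as commuting indeterminates. We use a moment relaxation \cite{las} of the condition that every $\m X_n$ is a contraction.

\begin{definition}\label{def:W}
For $k\ge N$, let $\mathbb L_k$ be the set of linear functionals $\LL$ on polynomials of degree at most $2k+2$ such that
\[
\LL(1)=1,\qquad \LL(f^2)\ge0,\qquad \LL\|\m X_n\m v\|^2\le\LL\|\m v\|^2,\qquad \LL\|\m X_n^\top\m v\|^2\le\LL\|\m v\|^2
\]
for all $n$, all polynomials $f$ of degree at most $k+1$, and all vectors $\m v$ of polynomials of degree at most $k$. With $\LL$ applied entrywise, set
\[
\W_k=\{\LL(\m X_1\otimes\dots\otimes\m X_N):\LL\in\mathbb L_k\}\subset\R^{D\times D}.
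\]
\end{definition}

The relaxation will be needed only when no mode is too large, that is, when
\begin{equation}\label{eq:bal}
\max_nR_n\le\sqrt D/L
\end{equation}
for a large constant $L$. Note that \eqref{eq:bal} implies $D\ge L^2$.

\section{Coding with a hidden matrix and power scheme}\label{sec:hidden}

Consider a coder that gives $b_i$ bits to the coefficient of $\m x$ along the $i$th vector $\m u_i$ of an orthonormal basis. Put $\La=\sum_i4^{-b_i}\m u_i\m u_i^\top$. Its ideal squared error is $\m x^\top\La\m x$, and its length is
\[
\bits(\La)=-\tfrac12\log_2\det\La .
\]
Both are convex in $\La$. For a Tucker compressor, $\La=\m I-(1-4^{-b})\m P_1\otimes\dots\otimes\m P_N$ with orthogonal projections $\m P_n$. Optimizing over a multiple of $\W_k$ therefore yields a matrix that is at least as good. However, this is a $D\times D$ matrix with no evident short description. We show how to use it without sending it.

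\subsection{Approximate multiplication and quantization}

Algorithm~\ref{alg:mult} lets the decoder multiply a known vector by a matrix of $\W_k$ that it does not know. It is the projection estimator of one-bit compressed sensing \cite{pvy}.

\begin{algorithm}[htb]
\caption{One-bit approximate matrix multiplication}\label{alg:mult}
\begin{algorithmic}[1]
\Statex {\bf Input}: $\m y\in\R^D$ and an integer $T$, known to both sides; $\m W\in\W_k$, known to the encoder.
\Statex {\bf Output}: $\m z\approx\m W\m y$, at a cost of $T$ bits. If $\m y=\m 0$, then $\m z=\m 0$.
\State Read $\m g_j\in\R^D$ and $g_j'\in\R$, $j=1,\dots,T$, from the table.
\State With $\m w=\m W\m y/\|\m y\|$, send the signs $s_j$ of $\m g_j^\top\m w+g_j'\sqrt{1-\|\m w\|^2}$.
\State Decoder: form $\m u=\sqrt{\pi/2}\;T^{-1}\sum_js_j\m g_j$.
\State Decoder: minimize $\bigl\|\m u-\m W'\m y/\|\m y\|\bigr\|^2$ over $\m W'\in\W_k$ to within $T^{-1/2}$, and set $\m z=\m W'\m y$.
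\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:quant} is a greedy Gaussian quantizer in the style of \cite{vst}. It pays only for the dimension of a subspace, although the decoder need not know the subspace. Its parameters are $0<\gamma<1$ and an integer $m=m(\gamma)$.

\begin{algorithm}[htb]
\caption{Quantization in a hidden subspace}\label{alg:quant}
\begin{algorithmic}[1]
\Statex {\bf Input}: $d$, $b\ge0$ and $\nu$, known to both sides; an orthogonal projection $\m Q\in\R^{D\times D}$ of rank $d$ and $\m x=\m Q\m x$ with $\|\m x\|\le\nu$, known to the encoder.
\Statex {\bf Output}: $\m y\in\R^D$ with $\m Q\m y\approx\m x$.
\State Set $s=\sqrt{2m\ln2/(1+\gamma)}$, $d'=(1+\gamma)d$, $\m y=\m 0$ and $r=\nu$.
\For{$\lceil(1+\gamma)^3bd/m\rceil$ rounds}
\State Write $\m x-\m Q\m y=u\m w$, with $u\ge0$ and $\m w$ a unit vector in the range of $\m Q$.
\State Among $2^m-1$ new Gaussian vectors, find the first $\m g$ with $\m g^\top\m w\ge s$ and $\|\m Q\m g\|^2\le d'$.
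\State Send its index, or $0$ if there is none, using $m$ bits.
\State If $\m g$ exists, both sides set $\m y\gets\m y+(sr/d')\m g$ and then $r\gets r\sqrt{1-s^2/d'}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The proposed algorithm}

We cut the spectrum of $\La$ into short pieces. Fix an integer $J\ge2$. A \emph{shift} $j\in\{0,\dots,J-1\}$ determines the $J$ open \emph{bands}
\[
\bigl((iJ+j)/J^2,\ (iJ+j+1)/J^2\bigr),\qquad i=0,\dots,J-1 .
\]
Bands of different shifts are disjoint, so for some shift they contain at most $D/J$ eigenvalues of $\La$. Let $\psi:[0,1]\to[0,J]$ be continuous, rise linearly by $1$ on each band, and be constant between bands. For $i=0,\dots,J$, put $\phi_i(t)=\cos\bigl(\frac\pi2(\psi(t)-i)\bigr)$ if $|\psi(t)-i|<1$, and $\phi_i(t)=0$ otherwise. Then $\sum_i\phi_i^2=1$. Two of these functions are nonzero inside a band, and one elsewhere. The support of $\phi_i$ is an interval of length at most $2/J$, whose right endpoint we call $t_i$.

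By the Weierstrass theorem there are polynomials $\sum_{l=0}^q\pi_{il}t^l$ within $J^{-3}$ of $\phi_i$ on $[0,1]$. We fix them for every shift, with $q$ depending only on $J$. Algorithm~\ref{alg:hidden} has the further parameters $\theta\ge1$, $0<\lambda\le1/4$, $k$ and $T$.

\begin{algorithm}[htb]
\caption{Coding with a hidden matrix}\label{alg:hidden}
\begin{algorithmic}[1]
\Statex {\bf Input}: $\m x\in\R^D$ with $\|\m x\|\le1$, and a budget $B\ge0$.\qquad {\bf Output}: $\widehat{\m x}\approx\m x$.
\State Minimize $\m x^\top\La\m x$ to within $1/J$ over $\La=\frac\theta2(\m W+\m W^\top)$, subject to $\m W\in\W_k$, $\lambda\m I\preceq\La\preceq\m I$ and $\bits(\La)\le B+1$.
\State Send a shift whose bands contain at most $D/J$ eigenvalues of $\La$.
\For{$i=0,\dots,J$}
\State Set $\m x_i=\phi_i(\La)\m x$ and $d_i=\max\{\operatorname{rank}\phi_i(\La),\lceil D/J^2\rceil\}$, and let $4^{-b_i}=\max\{\lambda,t_i\}$.
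\State Choose an orthogonal projection $\m Q_i$ of rank $d_i$ with $\m Q_i\phi_i(\La)=\phi_i(\La)$.
\State Send $d_i$ and $\nu_i^2$, which is $\|\m x_i\|^2$ rounded up to a multiple of $J^{-2}$.
\State Obtain $\m y_{i,0}$ by Algorithm~\ref{alg:quant} from $d_i,b_i,\nu_i,\m Q_i,\m x_i$, with $\gamma=1/J$.
\State For $l=1,\dots,q$, obtain $\m y_{i,l}\approx\La\m y_{i,l-1}$ by Algorithm~\ref{alg:mult} from $\La/\theta$ and $\theta\m y_{i,l-1}$.
\EndFor
\State Decoder: set $\widehat{\m x}=\sum_{i=0}^J\sum_{l=0}^q\pi_{il}\m y_{i,l}$.
\end{algorithmic}
\end{algorithm}

\section{Tucker compression with power scheme}\label{sec:tucker}

\subsection{Framework of the proposed algorithm}

Algorithm~\ref{alg:hidden} wastes a small multiple of $D$ bits and has a small additive error. Algorithm~\ref{alg:main} turns both losses into relative ones. An oversampled T-HOSVD first reduces the dimension to $D=O(M)$. The block of the reduced tensor that belongs to large singular values is then quantized directly. What remains has squared norm $O(E_b(\mathcal A))$ and goes to Algorithm~\ref{alg:hidden}.

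\begin{algorithm}[htb]
\caption{Solving Problem~\ref{prob:1}}\label{alg:main}
\begin{algorithmic}[1]
\Statex {\bf Input}: $\mathcal A$ with $\|\mathcal A\|_F=1$, the ranks $\mu_n$, and $b\ge1$.\qquad {\bf Output}: $\widehat{\mathcal A}\approx\mathcal A$.
\State Send $\omega$, which is $4^{-b}+\sum_n\Delta_{\mu_n+1}(\m A_{(n)})^2$ rounded up to a power of $2$.
\State Let $R_n=(1+1/\gamma)\mu_n$, and let $\m V_n$ hold the first $R_n$ left singular vectors of $\m A_{(n)}$. Put $\m V=\m V_1\otimes\dots\otimes\m V_N$, and let $\mathcal C$ be the tensor with $\m c=\m V^\top\m a$.
\State Rotate the columns of each $\m V_n$, updating $\mathcal C$, so that $\m K_n=\m C_{(n)}\m C_{(n)}^\top$ is diagonal with nonincreasing entries. Send the $\m V_n$, rounded so that their Kronecker product $\widehat{\m V}$ has $\|\widehat{\m V}-\m V\|\le\gamma2^{-b}$.
\State If \eqref{eq:bal} fails, send an entrywise rounding $\widehat{\m c}$ with $\|\widehat{\m c}-\m c\|\le\gamma2^{-b}$ and go to Step 9.
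\State Let $\m H_n$ project onto the coordinates where $\m K_n$ exceeds $\tau_n=\omega/(\gamma^3\mu_n)$. Send $h_n=\tr\m H_n$. Put $\m H=\m H_1\otimes\dots\otimes\m H_N$ and $h=h_1\cdots h_N$.
\State Send $\nu^2$, which is $\|\m H\m c\|^2$ rounded up to a multiple of $\gamma$. Obtain $\m y$ by Algorithm~\ref{alg:quant} from $\m H\m c$, $b$, $\nu$ and a projection $\m Q\succeq\m H$ of rank $\max\{h,d_0\}$.
\State Obtain $\widehat{\m x}$ by Algorithm~\ref{alg:hidden} from $(\m I-\m H)\m c/\sqrt{\rho\omega}$, with $B=b\bigl((1+\gamma)^{N+1}M-h\bigr)$.
\State Decoder: set $\widehat{\m c}=\m H\m y+\sqrt{\rho\omega}\,(\m I-\m H)\widehat{\m x}$.
\State Decoder: set $\widehat{\m a}=\widehat{\m V}\widehat{\m c}$.
\end{algorithmic}
\end{algorithm}

If $R_n>I_n$, we append zero slices to $\mathcal A$ and the decoder deletes them at the end. This does not change $\OPT(\mathcal A)$ or increase the error.

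\subsection{Choice of parameters}

The number $\gamma$ is a small multiple of $\varepsilon$ such that $1/\gamma$ is an integer larger than $N$. We set
\begin{equation}\label{eq:par}
\rho=N\gamma^{-3}+1,\qquad\theta=5,\qquad\lambda=\gamma/\rho,\qquad\eta=\min\{\gamma/\rho,\ \gamma(1+1/\gamma)^{-N}\}.
\end{equation}
The integer $d_0=d_0(\gamma)$ comes from Lemma~\ref{lem:quant}. Theorem~\ref{thm:hidden}, applied with $\theta,\lambda,\eta$, supplies the remaining parameters of Algorithm~\ref{alg:hidden} and the constant $L$, which we take to be at least $d_0$. In particular, $J$, $q$, $k$ and $L$ depend only on $N$ and $\varepsilon$.

For fixed $N$ and $\varepsilon$ the work consists of
\begin{enumerate}
\item[(a)] $O(1)$ SVDs of matrices with $O(I_1\cdots I_N)$ rows and columns;
\item[(b)] $O(bD)$ rounds of Algorithm~\ref{alg:quant}, each with $O(1)$ matrix-vector products; and
\item[(c)] $O(1)$ convex programs of size $D^{O(k)}$, which are tractable by Lemma~\ref{lem:W}.
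\end{enumerate}
Hence both encoding and decoding take time polynomial in $I_1\cdots I_N$ and $b$.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Some preparatory lemmas}

A \emph{word} is a Kronecker product of some of the matrices $\m X_n$, with repetitions allowed. Whenever we use $\LL\in\mathbb L_k$, the degrees involved are bounded independently of the dimensions, and $k$ is taken larger than this bound.

\begin{lemma}\label{lem:W}
\begin{enumerate}
\item[(a)] For vectors of polynomials $\m u,\m v$ and a word $\m U$, we have $(\LL\,\m u^\top\m v)^2\le\LL\|\m u\|^2\,\LL\|\m v\|^2$ and $\LL\|\m U\m v\|^2\le\LL\|\m v\|^2$.
\item[(b)] The set $\W_k$ is compact, convex, and closed under negation and transposition. It consists of contractions and contains every Kronecker product of $N$ contractions of sizes $R_n\times R_n$.
\item[(c)] For fixed $k,\theta,\lambda$, the programs in Algorithms~\ref{alg:mult} and \ref{alg:hidden} can be solved to the stated tolerances in polynomial time.
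\end{enumerate}
\end{lemma}

\begin{proof}
The first inequality in (a) is Cauchy--Schwarz for a positive semidefinite form. For the second, apply the factors of $\m U$ one at a time and use Definition~\ref{def:W} on each fiber. By induction on the degree, $\LL(f^2)\le1$ for monomials $f$ of degree at most $k+1$. Hence all moments of $\LL$ lie in $[-1,1]$. Now (b) follows from (a), the substitutions $\m X_1\mapsto-\m X_1$ and $\m X_n\mapsto\m X_n^\top$, and evaluation at a tuple of contractions.

For (c), the conditions on the moments are linear matrix inequalities of polynomial size. Let $\LL_0$ be the expectation when the entries of each $\m X_n$ are independent and uniform on $[-1/(2R_n),1/(2R_n)]$. Then $\|\m X_n\|\le1/2$, so $\LL_0$ satisfies all these matrix inequalities strictly. Its moments are rationals of polynomial length, so the margin is at least $2^{-\mathrm{poly}(D)}$.

For Algorithm~\ref{alg:hidden}, mix $\LL_0$, with weight $1/(2D)$, with evaluation at $(\m I/\theta,\m I,\dots,\m I)$. This gives $\La=(1-\frac1{2D})\m I$ and $\bits(\La)\le1/2$, so the additional constraints are strict too. Both feasible sets are thus bounded and contain a known ball of radius $2^{-\mathrm{poly}(D)}$. The ellipsoid method \cite{gls} returns a feasible point with the required accuracy.
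\end{proof}

The next lemma is a form of the Haagerup--Thorbj{\o}rnsen inequality \cite{ht}.

\begin{lemma}\label{lem:HT}
Let $\m G_c\in\R^{p\times q}$ be finitely many independent standard Gaussian matrices. Let $\m B_c$ be fixed matrices of a common size, with at most $n$ rows and columns. If $\ln(npq)\le\min\{p,q\}$, then
\[
\E\Bigl\|\sum_c\m G_c\otimes\m B_c\Bigr\|\le C\Bigl(p\Bigl\|\sum_c\m B_c^\top\m B_c\Bigr\|+q\Bigl\|\sum_c\m B_c\m B_c^\top\Bigr\|\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
For complex standard Gaussian $q\times q$ matrices and $n\times n$ coefficients, \cite[Corollary 4.5]{pis} bounds the left side by
\[
C(q+\ln n)^{1/2}\max\Bigl\{\Bigl\|\sum_c\m B_c^\top\m B_c\Bigr\|,\Bigl\|\sum_c\m B_c\m B_c^\top\Bigr\|\Bigr\}^{1/2}.
\]
Averaging out the imaginary parts gives the real case. By transposition we may assume $p\ge q$. Extend $\m G_c$ to a column of $\lceil p/q\rceil$ independent square Gaussian blocks, and apply the square case with the coefficients $\m e_j\otimes\m B_c$, padded with zeros. The first norm in the maximum is multiplied by $\lceil p/q\rceil\le2p/q$, and the second is unchanged.
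\end{proof}

We also need the standard Gaussian decoupling inequality.

\begin{lemma}\label{lem:dec}
Let $\m g,\m g'$ be independent standard Gaussian vectors, and let $\varphi$ range over a compact family of symmetric bilinear forms. Then
$\E\sup_\varphi\bigl(\varphi(\m g,\m g)-\E\varphi(\m g,\m g)\bigr)\le2\,\E\sup_\varphi\varphi(\m g,\m g')$.
\end{lemma}

\begin{proof}
By Jensen's inequality, the left side is at most $\E\sup_\varphi\bigl(\varphi(\m g,\m g)-\varphi(\m g',\m g')\bigr)=\E\sup_\varphi\varphi(\m g+\m g',\m g-\m g')$. The vectors $(\m g\pm\m g')/\sqrt2$ are independent and standard Gaussian.
\end{proof}

\subsection{Analyzing the relaxation}

The gain over the trivial bound comes from replacing one factor by $\ell$ copies of itself. This is the symmetric extension of \cite{dps}, whose effect on the mean width of sets of quantum states was determined by Lancien \cite{lan}.

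\begin{lemma}\label{lem:four}
Let $\m U_1,\m U_2,\m V_1,\m V_2$ be words with at most $N$ factors each, of orders $p,q,s,t\le D$ respectively. Let $\m G_c\in\R^{p\times q}$ be independent standard Gaussian matrices, and fix $\m F_c\in\R^{s\times t}$ and $\m S\in\R^{ps\times qt}$. Put $\m T=\sum_c\m G_c\otimes\m F_c$ and
\[
\alpha=p\Bigl\|\sum_c\m F_c^\top\m F_c\Bigr\|+q\Bigl\|\sum_c\m F_c\m F_c^\top\Bigr\|,\qquad
\beta=(p+q)\Bigl\|\sum_c\m F_c\otimes\m F_c^\top\Bigr\|.
\]
Suppose that $D\ge2$, $\ell$ is a positive integer, $\min\{p,q\}\ge7\ell\ln D$ and $k\ge2N(\ell+2)$. Then
\[
\E\sup_{\LL\in\mathbb L_k}\LL\bigl\langle\m T,(\m U_1\otimes\m V_1)\m S(\m U_2\otimes\m V_2)^\top\bigr\rangle
\le C\Bigl(\frac{pqst}{\ell}\Bigr)^{1/4}(\alpha+\ell\beta)^{1/2}\|\m S\|_F .
\]
\end{lemma}

\begin{proof}
Assume $\|\m S\|_F=1$, and denote the inner product by $f(\m S)$. For $\sigma>0$, split the SVD as $\m S=\m S'+\m S''$, where $\m S'$ carries the singular values larger than $\sigma$. Then $\|\m S'\|_*\le1/\sigma$ and $\|\m S''\|\le\sigma$.

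\emph{The large singular values.} For unit vectors $\m x,\m y$, Lemma~\ref{lem:W}(a) gives $\LL f(\m x\m y^\top)\le\|\m T\|$. So Lemma~\ref{lem:HT} yields
\begin{equation}\label{eq:large}
\E\sup_\LL\LL f(\m S')\le\E\|\m T\|/\sigma\le C\sqrt\alpha/\sigma .
\end{equation}

\emph{The small singular values.} Let $\m u_1\in\R^p\otimes\R^p$, $\m u_2\in\R^q\otimes\R^q$ and $\m v\in\R^{s+t}\otimes\R^{s+t}$ be the vectors of entries of $\m U_1$, $\m U_2$ and $\operatorname{diag}(\m V_1/\sqrt{2s},\m V_2/\sqrt{2t})$. In each space the first factor is the row index and the second is the column index.

Identify $\R^s$ and $\R^t$ with the first $s$ and the last $t$ coordinates of $\R^{s+t}$. Extend $\m F_c$ by zeros to an operator on $\R^{s+t}$, and $\m S''$ to a map from $\R^q\otimes\R^{s+t}$ to $\R^p\otimes\R^{s+t}$. This changes neither $\alpha$, $\beta$ nor $\|\m S''\|$. Let $\m Z=\m T\otimes\m S''$, with $\m T$ acting on the row indices and $\m S''$ on the column indices. Expanding in entries gives
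\[
f(\m S'')=2\sqrt{st}\,(\m u_1\otimes\m v)^\top\m Z(\m u_2\otimes\m v).
\]

Put $\m v_0=\m e_1\otimes\m e_1$. Since $\m F_c\m e_1=\m 0$, we have $\m Z(\m u_2\otimes\m v_0)=\m 0$. The polynomial matrix
\[
\m Y=\m v\m v^\top+(1-\|\m v\|^2)\m v_0\m v_0^\top
\]
has trace identically $1$. Take $\ell$ copies of $\R^{s+t}\otimes\R^{s+t}$, and let $\m Z_j$ be $\m Z$ with the $j$th copy as its second argument, tensored with the identity on the other copies. Then, as an identity of polynomials,
\begin{equation}\label{eq:ext}
f(\m S'')=2\sqrt{st}\,\bigl\langle\m Z,\m u_1\m u_2^\top\otimes\m Y\bigr\rangle
=\frac{2\sqrt{st}}{\ell}\Bigl\langle\sum_{j=1}^\ell\m Z_j,\ \m u_1\m u_2^\top\otimes\m Y^{\otimes\ell}\Bigr\rangle .
\end{equation}

For a polynomial $w$, Lemma~\ref{lem:W}(a) gives $\LL(w^2\|\m V_1\|_F^2)=\sum_i\LL\|\m V_1(w\m e_i)\|^2\le s\LL(w^2)$, and likewise for the other words. Hence $\LL(w^2(1-\|\m v\|^2)^i)\ge0$ for $i\le\ell$, because even powers can be absorbed into $w^2$. Stack $\m u_1$ and $\m u_2$ into a vector $\m u$. Every value of the quadratic form of $\LL(\m u\m u^\top\otimes\m Y^{\otimes\ell})$ is a sum of such terms, so this matrix is positive semidefinite. Its two diagonal blocks have traces at most $p$ and $q$. Its off-diagonal block therefore has nuclear norm at most $\sqrt{pq}$, and \eqref{eq:ext} gives
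\begin{equation}\label{eq:small}
\sup_\LL\LL f(\m S'')\le\frac{2\sqrt{pqst}}{\ell}\Bigl\|\sum_j\m Z_j\Bigr\|.
\end{equation}

We have $\sum_j\m Z_j=\sum_c\m G_c\otimes\m B_c$ with $\m B_c=\sum_j\m F_c^{(j)}\otimes\m S^{(j)}$. Here $\m F_c^{(j)}$ is $\m F_c$ acting on the row index of the $j$th copy, while $\m S^{(j)}$ acts on column indices and has norm at most $\sigma$. Thus
\[
\sum_c\m B_c^\top\m B_c=\sum_{i,j=1}^\ell\Bigl(\sum_c\m F_c^{(i)\top}\m F_c^{(j)}\Bigr)\otimes\m S^{(i)\top}\m S^{(j)} .
\]
Separating $i=j$ from $i\ne j$ bounds its norm by
\[
\sigma^2\Bigl(\ell\Bigl\|\sum_c\m F_c^\top\m F_c\Bigr\|+\ell^2\Bigl\|\sum_c\m F_c\otimes\m F_c^\top\Bigr\|\Bigr).
\]
The same bound holds for $\sum_c\m B_c\m B_c^\top$, with $\m F_c\m F_c^\top$ in the first term. The matrices $\m B_c$ have at most $n=D(2D)^{2\ell}$ rows and columns, and $\ln(npq)\le7\ell\ln D$. Lemma~\ref{lem:HT} now gives $\E\|\sum_j\m Z_j\|\le C\sigma\sqrt\ell\,(\alpha+\ell\beta)^{1/2}$.

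By \eqref{eq:large} and \eqref{eq:small}, the expectation in the lemma is at most $C(\alpha+\ell\beta)^{1/2}\bigl(1/\sigma+\sigma\sqrt{pqst/\ell}\bigr)$. Take $\sigma=(\ell/(pqst))^{1/4}$.
\end{proof}

\begin{theorem}\label{thm:width}
For every $\delta>0$ there are $k$ and $L$, depending only on $N$ and $\delta$, with the following property. If \eqref{eq:bal} holds and $\m g\in\R^D$ is standard Gaussian, then for every fixed $\m y\in\R^D$,
\[
\E\sup_{\m W\in\W_k}\m g^\top\m W\m y\le\delta\sqrt D\,\|\m y\|.
\]
\end{theorem}

\begin{proof}
Assume $\|\m y\|=1$, and put $f=\m g^\top(\m X_1\otimes\dots\otimes\m X_N)\m y$. We choose large integers $\ell_1$, $\ell_2$ and $L$ in this order, and set $k=2N(\ell_2+2)$. In both cases below, $\min\{p,q\}\ge D^{1/4}/\sqrt{\ell_1}$. Since $D\ge L^2$, the size conditions of Lemmas~\ref{lem:HT} and \ref{lem:four} hold once $L$ is large. The dimension of a group of modes is the product of their $R_n$.

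\emph{Case 1: some product $R_1\cdots R_n$ lies in $[\sqrt D/\ell_1,\ell_1\sqrt D]$.} Then $R_{n+1}\cdots R_N$ lies in the same interval. Split the first $n$ modes into two groups by adding each mode to the group of currently smaller dimension. The final dimensions $p\ge s$ satisfy $p/s\le\max_iR_i\le\sqrt D/L$. Hence $s^2\ge L/\ell_1$, and $s\ge\ell_2$ for large $L$. Split the other modes in the same way, with dimensions $q\ge t\ge\ell_2$.

Unfold $\m g$ and $\m y$ into $ps\times qt$ matrices $\m T$ and $\m S$. Then $f$ has the form in Lemma~\ref{lem:four}, with the matrix units of $\R^{s\times t}$ as the $\m F_c$. The sum $\sum_c\m F_c\otimes\m F_c^\top$ is a permutation matrix, so
\[
\alpha=ps+qt\le2\ell_1\sqrt D,\qquad\beta=p+q\le\alpha/\ell_2 .
\]
With $\ell=\ell_2$, the lemma gives $\E\sup_\LL\LL f\le C\ell_1^{1/2}\ell_2^{-1/4}\sqrt D$.

\emph{Case 2: no such product lies in the interval.} Then one mode carries the partial products across the interval. This mode, the modes before it and the modes after it form three groups, each of dimension at most $\sqrt D/\ell_1$. Order their dimensions as $p\ge q\ge r$, and call the corresponding words $\m U,\m V,\m U'$. Note that $pqr=D$ and $q^2\ge qr\ge\sqrt D\ge p$.

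As in tensor PCA of odd order \cite{hss}, we remove one group by Cauchy--Schwarz. Let $\m G_1,\dots,\m G_r\in\R^{p\times q}$ be the slices of $\m g$. An SVD gives $\m y=\sum_{j=1}^r\sigma_j\operatorname{vec}(\m Y_j)\otimes\m w_j$, where the $\m Y_j\in\R^{p\times q}$ are orthonormal in the Frobenius inner product, $\|\m w_j\|=1$ and $\sum_j\sigma_j^2=1$. Then
\[
f=\sum_{c,j}\sigma_j(\m U'\m w_j)_c\,\langle\m G_c,\m U\m Y_j\m V^\top\rangle .
\]
Since $\sum_j\sigma_j^2\,\LL\|\m U'\m w_j\|^2\le1$, we get $(\LL f)^2\le\varphi_\LL(\m g,\m g)$ for the symmetric bilinear form
\begin{align*}
\varphi_\LL(\m g,\m g')&=\LL\sum_{c,j}\langle\m G_c,\m U\m Y_j\m V^\top\rangle\langle\m G_c',\m U\m Y_j\m V^\top\rangle\\
&=\LL\Bigl\langle\sum_c\m G_c\otimes\m G_c'^\top,\ (\m U\otimes\m V)\m S(\m V\otimes\m U)^\top\Bigr\rangle,
\qquad\m S=\sum_j\m Y_j\otimes\m Y_j^\top .
\end{align*}
Here $\|\m S\|_F=\sqrt r$, and $\E\varphi_\LL(\m g,\m g)=r\sum_j\LL\|\m U\m Y_j\m V^\top\|_F^2\le r^2\le D/\ell_1^2$.

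Condition on an independent copy $\m g'$ of $\m g$, and apply Lemma~\ref{lem:four} with $\m F_c=\m G_c'^\top$, $s=q$, $t=p$ and $\ell=\ell_1$. The two norms in $\alpha$ are the squared norms of Gaussian matrices of sizes $p\times qr$ and $q\times pr$. Hence
\[
\E\alpha\le Cp(p+qr)+Cq(q+pr)\le CD .
\]
The mean of $\sum_c\m F_c\otimes\m F_c^\top$ is $r$ times a permutation matrix. By Lemmas~\ref{lem:dec} and \ref{lem:HT}, its expected distance from the mean is at most $2\,\E\|\sum_c\m G_c\otimes\m G_c'^\top\|\le C\,\E\sqrt\alpha$. So $\E\beta\le2p(r+C\sqrt D)\le CD/\ell_1$. Lemmas~\ref{lem:dec} and \ref{lem:four} now give
\[
\E\sup_\LL(\LL f)^2\le\frac D{\ell_1^2}+C\,\frac{\sqrt{pq}}{\ell_1^{1/4}}\sqrt D\sqrt r\le C\ell_1^{-1/4}D .
\]

It remains to choose $\ell_1$ so that this is at most $\delta^2D$, and then $\ell_2$ so that the bound in Case 1 is at most $\delta\sqrt D$.
\end{proof}

\begin{remark}
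Theorem~\ref{thm:width} has no analogue for matrices. For $N=2$ and $\m y=\operatorname{vec}(\m I)/\sqrt{R_1}$, the supremum over true Kronecker products is $\|\m G\|_*/\sqrt{R_1}$, which has order $\sqrt D$. So a relaxation that merges the modes into just two groups cannot give the theorem.
\end{remark}

\subsection{Analyzing Algorithms \ref{alg:mult} and \ref{alg:quant}}

\begin{lemma}\label{lem:mult}
For every $\xi>0$ there are $k$ and $L$ such that, under \eqref{eq:bal}, Algorithm~\ref{alg:mult} with a suitable $T\le\xi D$ satisfies $\E\|\m z-\m W\m y\|^2\le\xi^2\|\m y\|^2$ for all $\m W\in\W_k$ and $\m y\in\R^D$.
\end{lemma}

\begin{proof}
Assume $\|\m y\|=1$. Split each $(\m g_j,g_j')$ into its components along and orthogonal to the unit vector $(\m w,\sqrt{1-\|\m w\|^2})$. Multiplication by $s_j$ turns the first coefficient into its absolute value, which has mean $\sqrt{2/\pi}$. The orthogonal component stays Gaussian and independent of the first. Therefore, in distribution,
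\[
\m u-\m w=\zeta\m w+\sqrt{\pi/(2T)}\;\m g,
\]
where $\m g\in\R^D$ is standard Gaussian and $\zeta$ is a random scalar with $\E\zeta^2\le\pi/T$.

Since $\m W$ is feasible in Step 4, $\|\m u-\m z\|^2\le\|\m u-\m w\|^2+T^{-1/2}$. Equivalently,
\[
\|\m z-\m w\|^2\le2(\m u-\m w)^\top(\m z-\m w)+T^{-1/2}.
\]
We have $\|\m z\|,\|\m w\|\le1$ and $\E\,\m g^\top\m w=0$. Theorem~\ref{thm:width} thus gives $\E\|\m z-\m w\|^2\le C(1+\delta\sqrt D)/\sqrt T$. Take $T=\lceil\delta D\rceil$, with $\delta$ small and then $L$ large.
\end{proof}

\begin{lemma}\label{lem:quant}
For every $\gamma\in(0,1)$ there are $m$ and $d_0$ such that, for $d\ge d_0$, Algorithm~\ref{alg:quant} uses at most $(1+\gamma)^3bd+m$ bits and
\[
\E\|\m x-\m Q\m y\|^2\le4^{-b}\nu^2,\qquad\E\|\m y\|^2\le5\nu^2D/d .
\]
\end{lemma}

\begin{proof}
The bit count is immediate. For $d$ large in terms of $m$ and $\gamma$, we have $d'\ge2s^2$, and a vector passes both tests with probability at least $\frac12\mathbb P(\m g^\top\m w\ge s)\ge2^{-m/(1+\gamma)}/(Cs)$. So for large $m$, each round succeeds with conditional probability at least $1/(1+\gamma)$.

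We claim that $u=\|\m x-\m Q\m y\|\le r$ throughout. After a successful round the squared residual is at most $u^2-2s^2ru/d'+s^2r^2/d'$. This is convex in $u$ and at most $(1-s^2/d')r^2$ at both $u=0$ and $u=r$, which proves the claim. After all the rounds,
\[
\E r^2\le\nu^2\exp\Bigl(-\frac{(1+\gamma)^3bd}{m}\cdot\frac{s^2}{(1+\gamma)d'}\Bigr)=4^{-b}\nu^2 .
\]

The claim also gives $\|\m Q\m y\|\le2\nu$. All choices depend only on the components $\m Q\m g$, so the components $(\m I-\m Q)\m g$ of the chosen vectors are Gaussian and independent of these choices. Each squared step $(sr/d')^2$ equals the decrease of $r^2$ divided by $d'$. Hence $\E\|(\m I-\m Q)\m y\|^2\le D\nu^2/d'$.
\end{proof}

\subsection{Analyzing Algorithm \ref{alg:hidden}}

Call a symmetric matrix $\La_*$ \emph{$(\theta,\lambda)$-admissible} if $\lambda\m I\preceq\La_*\preceq\m I$ and $\La_*$ is a linear combination of Kronecker products of $N$ contractions, with coefficients of absolute sum at most $\theta$.

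\begin{theorem}\label{thm:hidden}
Let $\theta\ge1$, $0<\lambda\le1/4$ and $\eta>0$. There are $J,k,L$, depending only on $N,\theta,\lambda,\eta$, and $T\le D$ such that the following holds under \eqref{eq:bal}. Algorithm~\ref{alg:hidden} has size at most $B+\eta D$, and
\[
\E\|\m x-\widehat{\m x}\|^2\le\m x^\top\La_*\m x+\eta
\]
for every $(\theta,\lambda)$-admissible $\La_*$ with $\bits(\La_*)\le B$.
\end{theorem}

\begin{proof}
We choose $J$ first, then the accuracy $\xi$ in Lemma~\ref{lem:mult}, and finally $k$ and $L$. For large $L$, every $d_i\ge D/J^2$ is large enough for Lemma~\ref{lem:quant}. By Lemma~\ref{lem:W}(b), $\La/\theta\in\W_k$ and $\La_*$ is feasible in Step 1. Hence $\m x^\top\La\m x\le\m x^\top\La_*\m x+1/J$. Every eigenvalue $t$ of $\La$ with $\phi_i(t)\ne0$ satisfies
\begin{equation}\label{eq:bins}
t\le4^{-b_i}\le t+2/J .
\end{equation}

\emph{Size.} Let $\bar b=\frac12\log_2(1/\lambda)$, so that $b_i\le\bar b$ and $\bits(\La)\le\bar bD$. An eigenvalue counts toward the rank of one $\phi_i(\La)$, or of two if it lies in a band. By \eqref{eq:bins},
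\[
\sum_ib_id_i\le\bits(\La)+\bar b\bigl(D/J+(J+1)\lceil D/J^2\rceil\bigr).
\]
By Lemma~\ref{lem:quant}, Steps 2, 6 and 7 use at most $B+C\bar bD/J+O(\log D)$ bits. Step 8 uses at most $(J+1)q\xi D$ bits in all. With the stated order of choices, the total is at most $B+\eta D$.

\emph{Error.} Put $\widetilde{\m x}=\sum_i\phi_i(\La)\m y_{i,0}$. Since $\sum_i\phi_i(\La)^2=\m I$ and $\phi_i(\La)\m Q_i=\phi_i(\La)$,
\[
\m x-\widetilde{\m x}=\sum_i\phi_i(\La)(\m x_i-\m Q_i\m y_{i,0}).
\]
The block row $[\phi_0(\La)\ \cdots\ \phi_J(\La)]$ has norm $1$. So Lemma~\ref{lem:quant} and \eqref{eq:bins} give
\begin{equation}\label{eq:tilde}
\E\|\m x-\widetilde{\m x}\|^2\le\sum_i4^{-b_i}\nu_i^2\le\m x^\top\La\m x+4/J .
\end{equation}

For a random vector write $\|\m y\|_{L^2}=(\E\|\m y\|^2)^{1/2}$. Since $\nu_i\le1$, Lemma~\ref{lem:quant} gives $\|\m y_{i,0}\|_{L^2}\le\sqrt5J$. Lemma~\ref{lem:mult}, applied conditionally on the earlier steps, gives $\|\m y_{i,l}-\La\m y_{i,l-1}\|_{L^2}\le\theta\xi\|\m y_{i,l-1}\|_{L^2}$. As $\|\La\|\le1$, induction yields
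\[
\|\m y_{i,l}-\La^l\m y_{i,0}\|_{L^2}\le\bigl((1+\theta\xi)^l-1\bigr)\sqrt5J .
\]
Consequently
\[
\|\widehat{\m x}-\widetilde{\m x}\|_{L^2}\le\sqrt5J\Bigl(\frac{J+1}{J^3}+\bigl((1+\theta\xi)^q-1\bigr)\sum_{i,l}|\pi_{il}|\Bigr)\le\frac CJ
\]
when $\xi$ is small in terms of $J$ and $\theta$. Together with \eqref{eq:tilde}, this gives $\E\|\m x-\widehat{\m x}\|^2\le\m x^\top\La_*\m x+C/J$.
\end{proof}

\subsection{Analyzing Algorithm \ref{alg:main}}

The first lemma is a Tucker version of a familiar property of oversampled SVD truncation \cite{fss}. Put $\m r=\m a-\m V\m c$.

\begin{lemma}\label{lem:over}
Let $\kappa^2=N\gamma\,\OPT(\mathcal A)$. If $\mathcal Z$ has multilinear rank at most $\{\mu_1,\dots,\mu_N\}$, then $|\m r^\top\m z|\le\kappa\|(\m I-\m V\m V^\top)\m z\|$. Moreover,
\[
\|\m r\|^2+\OPT(\mathcal C)\le\OPT(\mathcal A)+\kappa^2 .
\]
\end{lemma}

\begin{proof}
The matrix $\m I-\m V\m V^\top$ is the sum of the mutually orthogonal projections
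\[
\m E_n=\m V_1\m V_1^\top\otimes\dots\otimes\m V_{n-1}\m V_{n-1}^\top\otimes(\m I-\m V_n\m V_n^\top)\otimes\m I\otimes\dots\otimes\m I .
\]
The mode-$n$ unfolding of $\m E_n\m a$ has spectral norm at most $\sigma_{R_n+1}(\m A_{(n)})$, and that of $\m E_n\m z$ has rank at most $\mu_n$. Thus $|\m a^\top\m E_n\m z|\le\sqrt{\mu_n}\,\sigma_{R_n+1}(\m A_{(n)})\|\m E_n\m z\|$. Since $R_n-\mu_n=\mu_n/\gamma$, \eqref{eq:hosvd} gives $\mu_n\sigma_{R_n+1}(\m A_{(n)})^2\le\gamma\,\OPT(\mathcal A)$. Summing over $n$ and using Cauchy--Schwarz proves the first claim.

Now let $\mathcal Z$ be a best approximation of $\mathcal A$, and put $\m z'=(\m I-\m V\m V^\top)\m z$. Then
\[
\OPT(\mathcal A)=\|\m c-\m V^\top\m z\|^2+\|\m r-\m z'\|^2\ge\OPT(\mathcal C)+\|\m r\|^2-2\kappa\|\m z'\|+\|\m z'\|^2 ,
\]
and the last two terms add up to at least $-\kappa^2$.
\end{proof}

The second lemma shows that the block $\m H\m c$ can be removed at almost no cost, without any gap in the singular values.

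\begin{lemma}\label{lem:heavy}
Let $\m x=(\m I-\m H)\m c$. Then $\|\m x\|^2\le\rho\omega$, and there is a Kronecker product $\PP=\m P_1\otimes\dots\otimes\m P_N$ of orthogonal projections such that
\[
\|(\m I-\PP)\m x\|^2\le\OPT(\mathcal C)+3N\gamma\omega,\qquad
\tr\bigl((\m I-\m H)\PP\bigr)\le(1+\gamma)^{N+1}M-h .
\]
\end{lemma}

\begin{proof}
Put $\delta_n=\Delta_{\mu_n+1}(\m C_{(n)})^2$. The singular values of $\m C_{(n)}$ are at most those of $\m A_{(n)}$, so $\OPT(\mathcal C)\le\sum_n\delta_n\le\omega$. It follows that $h_n\le\mu_n+\delta_n/\tau_n\le(1+\gamma)\mu_n$, and
\[
\|\m x\|^2\le\sum_n\tr\bigl((\m I-\m H_n)\m K_n\bigr)\le\sum_n(\mu_n\tau_n+\delta_n)\le\rho\omega .
\]

Let $\mathcal Z$ be a best approximation of $\mathcal C$. Multiplying $\mathcal Z$ by a matrix in mode $n$ does not increase its multilinear rank. So the identity minimizes $\|\m C_{(n)}-\m Y\m Z_{(n)}\|_F$ over $\m Y$, and the normal equations give $(\m C_{(n)}-\m Z_{(n)})\m Z_{(n)}^\top=\m 0$. Hence
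\[
\m K_n=\m Z_{(n)}\m Z_{(n)}^\top+\m K_n',\qquad\m K_n'\succeq\m 0,\qquad\tr\m K_n'=\OPT(\mathcal C)\le\omega .
\]
At most $\gamma\mu_n$ eigenvalues of $\m K_n'$ exceed $\gamma^2\tau_n=\omega/(\gamma\mu_n)$. Let $\m P_n$ project onto the span of their eigenvectors and the columns of $\m Z_{(n)}$. Then $\tr\m P_n\le(1+\gamma)\mu_n$ and $\|(\m I-\PP)\m c\|^2\le\OPT(\mathcal C)$.

Put $\m F_n=\m I-\m P_n$. Since $\m F_n\m K_n=\m F_n\m K_n'$ involves only the remaining eigenvalues of $\m K_n'$, we have $\tr(\m F_n\m K_n^2)\le\gamma^2\tau_n\omega$. Moreover $\tau_n^2\m H_n\preceq\tau_n\m H_n\m K_n\preceq\m K_n^2$. Therefore
\[
\tr(\m F_n\m H_n\m K_n)\le\gamma^2\omega,\qquad\tr(\m F_n\m H_n)\le\gamma^5\mu_n .
\]
In the semidefinite order, $\m I-\PP$ is at most the sum of the $\m F_n$, each acting in its own mode. So
\[
\|(\m I-\PP)\m H\m c\|^2\le N\gamma^2\omega,\qquad
\tr\bigl(\m H(\m I-\PP)\bigr)\le N\gamma^5(1+\gamma)^{N-1}M\le\gamma(1+\gamma)^NM .
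\]
The triangle inequality for $\m x=\m c-\m H\m c$ gives the first bound on $\PP$. The second follows from $\tr((\m I-\m H)\PP)=\tr\PP-h+\tr(\m H(\m I-\PP))$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $N\ge3$ and $0<\varepsilon<1$, and let $\gamma$ be sufficiently small in terms of them. For every $\mathcal A\in\R^{I_1\times\dots\times I_N}$ with $\|\mathcal A\|_F=1$, all ranks $\mu_n\le I_n$ and every $b\ge1$, Algorithm~\ref{alg:main} has size at most
\[
(1+\varepsilon)\,b\,\mu_1\cdots\mu_N+O\Bigl((b+\log I)\sum_{n=1}^NI_n\mu_n\Bigr)
\]
and satisfies
\[
\E\|\mathcal A-\widehat{\mathcal A}\|_F^2\le(1+\varepsilon)\Bigl(\OPT(\mathcal A)+4^{-b}\bigl(1-\OPT(\mathcal A)\bigr)\Bigr).
\]
Encoding and decoding take time polynomial in $I_1\cdots I_N$ and $b$.
\end{theorem}

\begin{proof}
The running time was counted in Section~\ref{sec:tucker}.

\emph{Size.} The matrices $\m V_n$ have $O(\sum_nI_n\mu_n)$ entries, and $O(b+\log I)$ bits per entry give the required accuracy. If \eqref{eq:bal} fails, then $D<L^2\max_nR_n^2=O(\sum_nI_n\mu_n)$, so Step 4 fits in the same term. The scalars $\omega$, $h_n$ and $\nu$ do too. If \eqref{eq:bal} holds, Steps 6 and 7 use at most
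\[
(1+\gamma)^3b(h+d_0)+m+b\bigl((1+\gamma)^{N+1}M-h\bigr)+\eta D\le(1+C\gamma)bM+O(b)
\]
bits, because $h\le(1+\gamma)^NM$ and $\eta D\le\gamma M$.

\emph{Error.} Suppose that \eqref{eq:bal} holds, and take $\m x$ and $\PP$ from Lemma~\ref{lem:heavy}. Put $\lambda'=\max\{4^{-b},\lambda\}$ and
\[
\La_*=\m I-(1-\lambda')(\m I-\m H)\PP(\m I-\m H).
\]
Expanding the product shows that $\La_*$ is $(5,\lambda)$-admissible. By convexity, $1-(1-\lambda')t\ge(\lambda')^t\ge4^{-bt}$ for $0\le t\le1$. Hence $\bits(\La_*)\le b\tr((\m I-\m H)\PP)\le B$, and Theorem~\ref{thm:hidden} applies to $\La_*$. By Lemma~\ref{lem:heavy} and \eqref{eq:par},
\[
\m x^\top\La_*\m x=\lambda'\|\m x\|^2+(1-\lambda')\|(\m I-\PP)\m x\|^2
\le4^{-b}\|\m x\|^2+(1-4^{-b})\OPT(\mathcal C)+C\gamma\omega .
\]
Step 8 projects the errors of Steps 6 and 7 onto orthogonal subspaces. Their expected squared norms are at most $4^{-b}(\|\m H\m c\|^2+\gamma)$ and $\m x^\top\La_*\m x+\eta\rho\omega$. Therefore
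\begin{equation}\label{eq:core}
\E\|\m c-\widehat{\m c}\|^2\le4^{-b}\|\m c\|^2+(1-4^{-b})\OPT(\mathcal C)+C\gamma\omega .
\end{equation}
If \eqref{eq:bal} fails, \eqref{eq:core} holds by Step 4, since $4^{-b}\le\omega$.

Add $\|\m r\|^2=1-\|\m c\|^2$ to \eqref{eq:core}. By Lemma~\ref{lem:over} and the bound $\omega\le2(N+1)E_b(\mathcal A)$, which follows from \eqref{eq:hosvd},
\[
\E\|\m a-\m V\widehat{\m c}\|^2\le4^{-b}+(1-4^{-b})\bigl(\|\m r\|^2+\OPT(\mathcal C)\bigr)+C\gamma\omega\le(1+C\gamma)E_b(\mathcal A).
\]
Finally, $\|\widehat{\m c}\|_{L^2}\le C$. So replacing $\m V$ by $\widehat{\m V}$ changes the root mean square error by at most $C\gamma2^{-b}\le C\gamma\sqrt{E_b(\mathcal A)}$. Taking $\gamma\le\varepsilon/C$ completes the proof.
\end{proof}

\begin{remark}[One table for all tensors]\label{rem:table}
The expectation can be removed by Newman's argument \cite{new}. Round the input and renormalize it, moving it by at most $\varepsilon2^{-b}$. This leaves $\exp(O((b+\log I)I_1\cdots I_N))$ possible inputs. It changes $\sqrt{E_b}$ by at most $\varepsilon2^{-b}\le\varepsilon\sqrt{E_b}$, because $\sqrt{E_b(\mathcal A)}$ is the minimum of $\|(\m I-(1-2^{-b})\PP)\m a\|$ over Tucker projections $\PP$ of the given ranks.

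By Markov's inequality, one run has error at most $(1+\varepsilon)^2E_b$ with probability at least $\varepsilon/2$. Draw polynomially many independent tables once. By a union bound, with high probability every rounded input is served by one of them. The encoder tries them all and names the best, using $O(\log(bI))$ more bits. After rescaling $\varepsilon$, Theorem~\ref{thm:main} then holds for all $\mathcal A$ simultaneously, without expectation.
\end{remark}

\begin{remark}[Prescribed tolerance]
Suppose that only a squared error tolerance $e$ and a bound on the integer $b$ are given. There are $I_1\cdots I_N$ rank tuples. Using Remark~\ref{rem:table}, the encoder can try every tuple and every $b$ in polynomial time, and keep the shortest string with error at most $(1+\varepsilon)e$. Its length obeys the size bound of Theorem~\ref{thm:main} for every choice of ranks and $b$ with $E_b(\mathcal A)\le e$. This treats the storage version of the fixed-precision problem in \cite{cwy}.
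\end{remark}

\subsection{A related form for cores with varying precision}

Leading core entries are usually larger than the others and deserve more bits. Let $\m Q_n\in\R^{I_n\times\mu_n}$ have orthonormal columns, and let $\mathcal G=\mathcal A\times_1\m Q_1^\top\dots\times_N\m Q_N^\top$. Give the entry with index $\m i=(i_1,\dots,i_N)$ a number $b_{\m i}\ge0$ of bits, where $b_{\m i}$ is nonincreasing in each $i_n$ and $\sum_{\m i}b_{\m i}\le B$. Define
\[
E^*(\mathcal A,B)=\min\Bigl(1-\|\mathcal G\|_F^2+\sum_{\m i}4^{-b_{\m i}}g_{\m i}^2\Bigr),
\]
where the minimum is over all such factor matrices and allocations. We can compete with all of them at once, now with an additive error.

\begin{theorem}\label{thm:graded}
For fixed $N\ge3$ and $\varepsilon>0$, there is a polynomial-time code of size at most $B+\varepsilon M+O(\log(2I)\sum_nI_n\mu_n)$ such that $\E\|\mathcal A-\widehat{\mathcal A}\|_F^2\le E^*(\mathcal A,B)+\varepsilon$ whenever $\|\mathcal A\|_F=1$.
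\end{theorem}

\begin{proof}
Let $\bar b=\frac12\log_2(1/\gamma)$ and $K=\lceil N\bar b/\gamma\rceil$. Run Algorithm~\ref{alg:main} with $b=1$, but replace Steps 5--8 by Algorithm~\ref{alg:hidden} applied to $\m c$. Use $\theta=1+K^N$, $\lambda=\gamma$, $\eta=\gamma(1+1/\gamma)^{-N}$ and the budget $B+\gamma M$. The size bound follows from Theorem~\ref{thm:hidden}.

Take optimal $\m Q_n$ and $b_{\m i}$. Capping $b_{\m i}$ at $\bar b$ adds at most $\gamma$ to the error. Cut each range $\{1,\dots,\mu_n\}$ into at most $K$ intervals of length at most $l_n+1=\lceil\mu_n/K\rceil$. On each resulting block, raise the allocation to its maximum on that block, and call the result $b_{\m i}'$. With $\m l=(l_1,\dots,l_N)$, monotonicity gives $b_{\m i}'\le b_{\m i-\m l}$ whenever $i_n>l_n$ for all $n$. At most $NM/K$ indices fail this condition. So $\sum b'_{\m i}\le B+\bar bNM/K\le B+\gamma M$.

Let $\m Q=\m Q_1\otimes\dots\otimes\m Q_N$ and $\m Y=\m Q\operatorname{diag}(1-4^{-b'_{\m i}})\m Q^\top$. Then $\m Y$ is a combination of at most $K^N$ Kronecker products of projections, with coefficients in $[0,1]$, and $\m 0\preceq\m Y\preceq(1-\gamma)\m I$. So $\La_*=\m I-\m V^\top\m Y\m V$ is $(\theta,\gamma)$-admissible. By eigenvalue interlacing, $\bits(\La_*)\le\sum b'_{\m i}$.

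Lemma~\ref{lem:over} with $\m z=\m Q\m Q^\top\m r$ gives $\|\m Y\m r\|\le\|\m Q^\top\m r\|\le\sqrt{N\gamma}$. Whether $\widehat{\m c}$ comes from Step 4 or from Algorithm~\ref{alg:hidden}, we obtain
\[
\E\|\m a-\m V\widehat{\m c}\|^2\le\|\m r\|^2+\m c^\top\La_*\m c+\gamma
=1-(\m a-\m r)^\top\m Y(\m a-\m r)+\gamma\le E^*(\mathcal A,B)+C\sqrt\gamma .
\]
Rounding $\m V$ adds at most $C\gamma$. Take $\gamma$ small.
\end{proof}

\subsection{A matching lower bound}

The following covering argument is of the standard rate-distortion type.

\begin{theorem}\label{thm:lower}
Let $M'=I_1\cdots I_N-M$, with $M,M'\ge3$, and let $0\le e\le1$. For every code of size $B$, whatever its running time, there is a tensor with $\|\mathcal A\|_F=1$ and $\OPT(\mathcal A)\le e$ such that
\[
\E\|\mathcal A-\widehat{\mathcal A}\|_F^2\ge e\Bigl(1-\frac2{M'}\Bigr)4^{-B/(M'-2)}+(1-e)\Bigl(1-\frac2M\Bigr)4^{-B/(M-2)} .
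\]
\end{theorem}

\begin{proof}
Let $\m u$ be uniform on the unit sphere of $\R^d$, $d\ge3$, and fix $\m z\in\R^d$. The component of $\m u$ orthogonal to a two-dimensional subspace containing $\m z$ is uniform in the unit ball of $\R^{d-2}$. So $\mathbb P(\|\m u-\m z\|\le t)\le t^{d-2}$. For any $2^B$ points $\m z$ and $t_0=2^{-B/(d-2)}$, it follows that
\[
\E\min_{\m z}\|\m u-\m z\|^2\ge\int_0^{t_0}2t\,(1-2^Bt^{d-2})\,dt=\Bigl(1-\frac2d\Bigr)t_0^2 .
\]
Take $\m a=\sqrt{1-e}\,\m u+\sqrt e\,\m u'$. Here $\m u$ is a uniform unit vector on the leading $\mu_1\times\dots\times\mu_N$ block, and $\m u'$ is a uniform unit vector on the other entries. Then $\OPT(\mathcal A)\le e$. For each value of the table the decoder has at most $2^B$ outputs. Apply the inequality to the two sets of coordinates and average over the table.
\end{proof}

Fix $b\ge1$ and $e$, and let the dimensions grow so that
\[
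\log I\sum_nI_n\mu_n\ll M\ll I_1\cdots I_N .
\]
For $B=bM$, the lower bound tends to $e+4^{-b}(1-e)$. Theorems~\ref{thm:main} and \ref{thm:lower} therefore identify this function as the minimax error for unit tensors with $\OPT(\mathcal A)\le e$. Polynomial-time codes come arbitrarily close to it in both size and error.

\section{Conclusions}\label{sec:end}

When the core dominates the storage, the difficulty of finding a best Tucker approximation does not limit compression. For each fixed $\varepsilon$, the size and the error of the ideal Tucker compressor can be matched within $1+\varepsilon$ in polynomial time, and no code has a better worst-case trade-off. The proof replaces the factor matrices by a convex relaxation whose action on any known vector can be sent with few bits.

Two limitations remain. The constant in the cost of the factor matrices grows as $\varepsilon$ decreases, so we do not claim optimality when these matrices dominate the storage. The degree of the relaxation grows as well, and it enters the cost of decoding. The second limitation suggests the following question.

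\begin{problem}
Can the size and error bounds of Theorem~\ref{thm:main} be attained by a polynomial-time encoder together with a decoder whose running time has an exponent independent of $\varepsilon$?
\end{problem}

\end{document}
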